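# Learning Local Transductions is Hard Even Approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansche showed that fitting a local string-to-string transduction to a dictionary is NP-complete, already for fine morphisms. This leaves room for learners that use other hypotheses and only try to get most output symbols right, as practical systems do. We rule out such learners in the distribution-free setting, assuming the conjectured hardness of sparse learning with errors. For every $\delta>0$ there is an output alphabet over which no polynomial-time learner, whatever its hypotheses, reaches Levenshtein accuracy $\delta$. This holds even when the data are generated without noise by a fine morphism that deletes at most a $\delta$ fraction of each input. Without deletions, table look-up solves the problem. The proof rests on an unconditional construction in which a fine morphism rounds a hidden linear form exactly, and outputs one of several fixed words that are almost maximally far apart in edit distance.

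**Keywords:** Machine learning, local transductions, morphisms of free monoids, edit distance, hardness of approximation, learning with errors

## 1. Introduction

A pronouncing dictionary pairs spellings with pronunciations, but does not say which letter produced which sound. Even if each letter in its context yields at most one phoneme, a learner must still discover which letters are silent. Jansche (2004) identified the core of this task as the inference of *fine morphisms* of free monoids. He proved that it is NP-complete to decide whether some fine morphism agrees with a given dictionary.

That theorem leaves two ways out. First, a learner need not return a morphism, and a change of hypothesis space can make an intractable learning problem easy (Pitt and Valiant, 1988). Second, a learner need not be exactly right. Letter-to-sound systems are often scored by edit distance, and hardness of exact prediction is compatible with a learner that gets just one symbol wrong in each long output. Jansche discusses edit distance as a loss function and names the complexity of approximate inference as a direction for further research.

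The classical positive results do not settle the matter. Subsequential transductions can be identified in the limit (Oncina et al., 1993), and strictly local ones can be identified efficiently from characteristic samples (Chandlee et al., 2014; Jardine et al., 2014). These guarantees require particular short inputs, which the source of the data may never produce.

Our main result closes both ways out, under a hardness assumption from lattice cryptography. Suppose that the data come exactly from a fine morphism, and that at most 1% of the letters in each input are silent. Then no efficient learner can guarantee to get even 1% of the output right. We know of no earlier result that excludes a constant relative edit loss for arbitrary hypotheses on noise-free data from this class.

Several ideas are borrowed.

- Hardness of learning from decryption is due to Kearns and Valiant (1994). Klivans and Sherstov (2009) applied it to the cryptosystem of Regev (2009). As in Daniely and Vardi (2021), we choose a locality parameter after the learner's running time is fixed.
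- We encode a sum by restricting a low-degree polynomial to curves, following Beaver and Feigenbaum (1990) and Aaronson and Wigderson (2009). Abboud et al. (2017) and Rubinstein (2018) used such encodings to create gaps in string problems.
- Hidden shifts and nested substitutions appear in the edit distance lower bounds of Andoni et al. (2010).

The new difficulty is exactness. Shifts readily give outputs that are *close* to a prescribed word. A noise-free dictionary shows the learner the output itself, and its small deviations would betray the secret. We remove all such deviations while keeping almost all of the distance between the prescribed words.

Section 2 states the learning problem and the assumption. Section 3 builds the gadgets, assembles the reduction and draws consequences. Section 4 lists open questions.

## 2. The learning problem

### 2.1. Morphisms and accuracy

A function $f:\Sigma\to\Gamma\cup\{\varepsilon\}$, where $\varepsilon$ is the empty word, extends to a *fine morphism* $f^*:\Sigma^*\to\Gamma^*$. It is *very fine* if no letter is mapped to $\varepsilon$. A local transduction applies a morphism to the successive positions of a sliding window. Let $L_{\mathrm{Lev}}$ denote edit distance with unit costs.

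DEFINITION 1 (Accuracy). The accuracy of a prediction $y'$ for a nonempty word $y$ is
$$\operatorname{acc}(y',y)=\max\{0,\;1-L_{\mathrm{Lev}}(y',y)/|y|\}.$$

In the next problem, $\Gamma$ and $\delta\in(0,1)$ are fixed.

PROBLEM 1 (Fine Morphism Prediction – FMP($\Gamma,\delta$)). *Instance:* An alphabet $\Sigma$, a length $m$, access to independent samples $\langle x,f^*(x)\rangle$, and one further independent input $x_0$. Inputs come from an unknown distribution on $\Sigma^m$. The fine morphism $f^*$ is unknown and satisfies $|f^*(x)|\ge(1-\delta)m$ throughout the support. *Task:* Output a word $y'$ with $\mathbb E\operatorname{acc}(y',f^*(x_0))\ge\delta$.

The expectation is over the samples, $x_0$ and the learner's coins. A learner is *efficient* if it runs in time polynomial in $|\Sigma|+m$. It may represent what it has learned in any way.

If nothing is deleted, every sample reveals $f$ on all its letters. After $n$ samples, symmetry shows that $x_0$ contains an unseen letter with probability at most $|\Sigma|/(n+1)$. Table look-up is then almost always exact.

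### 2.2. Sparse learning with errors

Let $q$ be prime and let $s\in\mathbb F_q^N$ be a uniformly random secret. A sample of *$k$-sparse learning with errors* (LWE) is a pair $(a,\tau)$ with $\tau=a\cdot s+e \bmod q$. Here $a$ is a random vector with at most $k$ nonzero entries, and $e$ is a small random integer. A *null sample* has the same distribution of $a$, with $\tau$ uniform and independent.

ASSUMPTION 1. There are efficiently computable parameters
$$\log^5N\le k\le N,\qquad \log^3N\le q\le N^{O(1)},$$
distributions for $a$ and $e$ with $\max|e|=o(q)$, and a constant $\kappa>0$ with the following property. No randomized algorithm running in time $N^{\kappa k}$ distinguishes a source of sparse LWE samples from a source of null samples with advantage bounded away from zero for all large $N$.

One choice of parameters suffices. A natural one has $k=\lceil\log^5N\rceil$, $q\approx N^2$, uniform supports and coefficients, and discrete Gaussian errors of width $q/k$. Truncating these errors at $q/k^{1/4}$ has negligible effect on $N^k$ samples.

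Jain et al. (2024) introduced sparse LWE for constant and polylogarithmic $k$. The fastest known algorithms take time $N^{\Omega(k)}$ (see Bangachev et al., 2024, and, for trade-offs with the number of samples, Agrawal et al., 2026). Some assumption is needed: if $\mathrm P=\mathrm{NP}$, one can find a consistent fine morphism, and it generalizes.

### 2.3. Common subsequences

Write $\operatorname{lcs}(x,y)$ for the length of a longest common subsequence. For nonempty words of equal length put $\operatorname{sim}(x,y)=\operatorname{lcs}(x,y)/|x|$. A *code* maps letters to words of one common positive length, and extends to a morphism. It is *$\eta$-separated* if the images of distinct letters have similarity at most $\eta$. The word $i\otimes x$ is $x$ with each letter $\gamma$ replaced by the pair $(i,\gamma)$.

A common subsequence is an order-preserving matching. If both words are cut into blocks, call two blocks *linked* when a letter of one is matched to a letter of the other. The linked pairs form a *chain*: they can be listed with both block numbers nondecreasing. So the number of linked pairs is at most the number of blocks that take part in the matching. Within a block, the letters matched to different partners occupy disjoint intervals.

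LEMMA 1. *(a) Let $x$ and $y$ each consist of $n$ blocks of length $L$. If every block of $x$ has similarity at most $\eta$ with every block of $y$, then $\operatorname{sim}(x,y)\le2\eta$.*

*(b) If $\phi$ is an $\eta$-separated code and $|x|=|y|$, then $\operatorname{sim}(\phi(x),\phi(y))\le\operatorname{sim}(x,y)+2\eta$.*

*Proof.* In (a) there are at most $2n$ linked pairs, each with at most $\eta L$ matches.

In (b), let $n=|x|$ and let $L$ be the code length. The same count bounds the matches between images of different letters by $2\eta nL$. The other matches form a bipartite multigraph on the blocks, of maximum degree at most $L$. By König's edge-colouring theorem it splits into $L$ matchings. Each of them is a common subsequence of $x$ and $y$. □

LEMMA 2. *Fix $\eta>0$. The following hold with probability tending to one as $D\to\infty$.*

*(a) $D$ independent random permutations of a $D$-letter alphabet form a $(4/\sqrt D)$-separated code.*

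*(b) $D$ independent random words of length $D$ over $\lceil16/\eta^2\rceil$ letters form an $\eta$-separated code.*

*Proof.* In (a), put $t=\lceil4\sqrt D\rceil$. A given pair has a common subsequence of length $t$ with probability at most $\binom Dt/t!\le(\mathrm e^2D/t^2)^t\le2^{-t}$. In (b), put $t=\lceil\eta D\rceil$. The probability is at most $\binom Dt^2(\eta^2/16)^t\le2^{-t}$. In both cases, sum over the pairs. □

## 3. Computational complexity

### 3.1. Programs

We use programs over a free monoid, in the sense familiar from Barrington (1989).

DEFINITION 2 (Program). Fix some variables with finite ranges. An *instruction* over an alphabet $\Delta$ is a function of at most one variable, with values in $\Delta\cup\{\varepsilon\}$. It is *nonerasing* if it never takes the value $\varepsilon$. A *program* $P$ is a sequence of $|P|$ instructions. Its output under an assignment is the concatenation of their values. It has *gap* $g$ if it can be cut into segments of at most $g$ instructions, each ending in a nonerasing instruction.

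If instructions are regarded as input letters, every assignment defines a fine morphism. A word of length at most $L$ that depends on a single variable can be output by $L$ instructions. For a predicate $\lambda$, write $[\lambda]\in\{0,1\}$ for its truth value, so that $x^{[\lambda]}$ is either $x$ or $\varepsilon$.

The plan is as follows. A hidden vector $u$ determines a message $\mu$, obtained by rounding $u_1+\dots+u_h$ modulo $q$. Our program runs through all offsets $c$ in a large box. For each one it writes an error-correcting encoding of $v=c+u$, labelled with a coarse value of $c_1+\dots+c_h$, which we call the stripe of $c$. Changing $u$ shifts the box. Away from the borders of the stripes, the label at $v$ depends only on $v$ and $\mu$.

The output is therefore close to a word that depends on $\mu$ alone. To make it equal to such a word, we fade the text to a fixed blank near the borders of the box and of the stripes, by an amount that depends only on $v$. The next two subsections supply the gadgets for this.

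### 3.2. Switches and gates

DEFINITION 3 (Switch). Let $x_0,x_1$ be words of equal length.

- They form an *$(h,M)$-switch* if, for every predicate $F$ of $h$ variables with $M$ values each, some program outputs $x_{[F]}$.
- For a predicate $\beta$, they form a *$\beta$-switch of cost $C$* if, for every predicate $\lambda$ of one variable, some program with at most $C$ instructions outputs $x_{[\beta\wedge\lambda]}$.

Equal words form a switch of either kind. The $(h,M)$-switches are closed under concatenation and under applying a code to both words.

There are two sources of $\beta$-switches. First, let $\beta$ depend on one variable. For letters $\mathsf a,\mathsf b$, the program
$$\mathsf a^{[\neg\beta]}\,\mathsf b^{[\lambda]}\,\mathsf a^{[\beta]}\,\mathsf b^{[\neg\lambda]}\tag{1}$$
outputs $\mathsf{ba}$ if $\beta\wedge\lambda$ holds and $\mathsf{ab}$ otherwise. So two words that differ by an adjacent transposition form a $\beta$-switch of cost $|x_0|+2$.

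Second, let $M\ge2$, and let $\beta$ be a function of $h$ quantities, each depending on one variable and taking at most $M$ values. Then every $(h+1,M)$-switch is a $\beta$-switch. Its cost is bounded independently of $\beta$, because there are only finitely many predicates $F$.

The next lemma lets a predicate act on every output letter of a program. Parts of the gadget must run even when the original instruction is silent, and a buffer absorbs what they write.

LEMMA 3 (Gate). *Let $S_0,S_1$ be codes of the same length on $\Delta=\{1,\dots,d\}$, and let $z$ be a nonempty word. Given $g$, put $w=gd$ and*
$$\Psi_i(\gamma)=z^wS_i(\gamma)z^w,\qquad b=|\Psi_i(\gamma)|.$$
*Let $P$ be a program over $\Delta$ with gap $g$, and write $y$ for its output.*

*(a) For fixed $i$, some program with gap $2b$ and at most $(b+|z|)|P|$ instructions outputs $\Psi_i(y)$.*

*(b) Suppose that for each $\gamma$ we can write $S_i(\gamma)=Xx_iY$ for $i=0,1$, where $(x_0,x_1)$ is a $\beta$-switch of cost $C$ and $z=z'x_0z''$ with $z''\ne\varepsilon$. Then some program with gap $2b+C$ and at most $d(2b+C)|P|$ instructions outputs $\Psi_{[\beta]}(y)$.*

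*Proof.* We treat each segment of $P$ separately, numbering its instructions from zero.

(a) Replace instruction $j$, unless it is the last, by two parts. The first outputs $z^{w-j}S_i(\gamma)z^{w+j}$ if the instruction has value $\gamma$, and nothing if it has value $\varepsilon$. The second outputs the constant $z$. Before instruction $j$, the output then consists of the images of the earlier letters followed by $z^j$. The last instruction is nonerasing, and we replace it by $z^{w-j}S_i(\gamma)z^w$. Each replacement has at most $b+|z|$ instructions and ends in a nonerasing one.

(b) Before instruction $n$ we maintain a surplus $z^j$, where $j=nd$. Put $j'=j+d$, except that $j'=0$ for the last instruction. Replace the instruction by $d$ pieces, one for each $\gamma=1,\dots,d$ in order. If $\lambda$ says that the instruction has value $\gamma$, the piece is
$$z'\;\bigl(x_0z''z^{w-j-\gamma}X\bigr)^{[\lambda]}\;x_{[\beta\wedge\lambda]}\;\bigl(Yz^{w+j'-d+\gamma-1}z'x_0\bigr)^{[\lambda]}\;z''.$$
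The exponents are nonnegative, since $j\le(g-1)d$ and $w\ge d$.

When $\lambda$ fails, the piece outputs $z$. When $\lambda$ holds, it outputs
$$z^{w-j-\gamma+1}S_{[\beta]}(\gamma)z^{w+j'-d+\gamma}.$$
Hence the $d$ pieces together output $z^d$ if the instruction has value $\varepsilon$, and $z^{w-j}S_{[\beta]}(\gamma)z^wz^{j'}$ if it has value $\gamma$. The first case cannot occur for the last instruction. In both cases the new surplus is $z^{j'}$, as required. Each piece has at most $b+|z|+C\le2b+C$ instructions and ends in the constant $z''$. □

LEMMA 4. *For all $h$ and $M$ there is an $(h,M)$-switch consisting of two different words over $\{\mathsf a,\mathsf b\}$.*

*Proof.* For $h=0$ take $(\mathsf a,\mathsf b)$. Suppose $(x_0,x_1)$ works for $h$. Append a constant letter to both words and to the finitely many programs involved, so that these programs have a common gap $g$. Use Lemma 3 with
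$$z=\mathsf{aba},\qquad S_0(\mathsf a)=S_0(\mathsf b)=S_1(\mathsf a)=\mathsf{ab},\qquad S_1(\mathsf b)=\mathsf{ba}.$$
Then $\Psi_1$ is injective, while $\Psi_0(x_0)=\Psi_0(x_1)$. Call this last word $B$.

Let $F$ be a predicate of $h+1$ variables, the last being $t\in\{0,\dots,M-1\}$. For each $n=0,\dots,M-1$, take the program for $F(\cdot,n)$ and apply Lemma 3(b) with the predicate $t=n$. This is allowed by (1). The concatenation of the resulting programs outputs
$$B^{t}\,\Psi_1(x_{[F]})\,B^{M-1-t}.$$
Put $B^{M-1-t}$ in front and $B^t$ behind. The output becomes $B^{M-1}\Psi_1(x_{[F]})B^{M-1}$. Its two possible values are different and do not depend on the choice of $F$. □

### 3.3. Ladders and dimmers

The two words of Lemma 4 are very similar. A sequence of switches can nevertheless lead to words that have almost nothing in common.

DEFINITION 4 (Ladder). A *ladder* on $\Delta$ is a sequence of codes $H_0,\dots,H_J$ on $\Delta$, all of one length, such that $H_0(\gamma)$ does not depend on $\gamma$. Its *steps* are the pairs $(H_j(\gamma),H_{j+1}(\gamma))$. It is $\eta$-separated if $H_J$ is.

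LEMMA 5. *For all $h$, $M$ and $\eta\in(0,1)$, every finite alphabet $\Delta$ has an $\eta$-separated ladder whose steps are $(h,M)$-switches.*

*Proof.* In the switch of Lemma 4, replace $\mathsf a$ by $\mathsf{aa}'$ and $\mathsf b$ by $\mathsf{bb}'$, and put $\#$ in front, where $\mathsf a',\mathsf b',\#$ are new letters. This gives a switch $(U_0,U_1)$ of some length $n$. In any power of either word, adjacent letters differ. Because of $\#$, a power of $U_0$ and a power of $U_1$ have no common factor of length $2n$. Put $\theta=1-1/(4n)$.

*Claim.* Let $X$ and $Y$ be factors of powers of $U_0$ and $U_1$, respectively. Let $E$ be a chain of pairs $(i,j)$ with $X_i=Y_j$. Then at most $\theta(|X|+|Y|)+1$ positions of $X$ and $Y$ occur in $E$.

To prove the claim, assume by symmetry that $|X|\ge|Y|$. Choose $\lfloor|X|/(2n)\rfloor$ disjoint intervals of length $2n$ in $X$. Suppose that every position of one interval occurs in $E$. The pairs belonging to that interval are consecutive in $E$, and their first coordinate advances by at most one at a time. An advance by $(0,1)$ or $(1,0)$ would make adjacent letters equal. If all advances were $(1,1)$, there would be a common factor of length $2n$. So some advance skips a position of $Y$.

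Each interval thus accounts for an unused position in $X$ or $Y$, and these positions are distinct. There are at least $(|X|+|Y|)/(4n)-1$ of them, which proves the claim.

Choose $J$ with $\theta^J\le\eta/8$, and put $I=J|\Delta|$ and $\xi=\eta/(8I)$. We define words $V(\omega)$ for bit strings $\omega$ of length at most $I$. Let $V(\varepsilon)$ be one letter. If $|\omega|=i$ and $t$ is a bit, obtain $V(\omega t)$ from $U_t$ by replacing each letter $\gamma$ with the block $(\gamma\otimes V(\omega))^{R_i}$. The length $L_i$ of $V(\omega)$ depends only on $i$.

We choose $R_i$ and constants $C_i$ so that the following holds. If $\omega,\omega'$ have length $i$ and differ in $r$ places, then all factors $x,y$ of powers of $V(\omega),V(\omega')$ satisfy
$$\operatorname{lcs}(x,y)\le(\theta^r+i\xi)(|x|+|y|)+C_i.\tag{2}$$
For $i=0$ take $C_0=1$. Given (2) for $i$, choose $R_i\ge C_i/\xi$ and write $\rho=\theta^r+i\xi$.

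Consider a matching between factors $x,y$ of powers of $V(\omega t),V(\omega't')$, in which $m$ blocks take part. Linked blocks have the same tag $\gamma$. Applying (2) to each linked pair bounds the size of the matching by
$$\rho mR_iL_i+C_im\le(\rho+\xi)mR_iL_i.$$
The two factors meet at most $m_0=(|x|+|y|)/(R_iL_i)+4$ blocks, so $m\le m_0$. If $t\ne t'$, the claim applied to the tags gives $m\le\theta m_0+1$. Since $\rho+\xi\le2$, this proves (2) for $i+1$ with $C_{i+1}=10R_iL_i$.

If $\omega,\omega'$ differ in exactly one place, then $(V(\omega),V(\omega'))$ is an $(h,M)$-switch. Indeed, at that place the same code is applied to $U_0$ and $U_1$, and later stages concatenate tagged copies in the same pattern.

Reserve $J$ of the $I$ places for each $\gamma\in\Delta$. Let $\omega_j(\gamma)$ have ones in the first $j$ places reserved for $\gamma$, and zeros elsewhere. Put $H_j(\gamma)=V(\omega_j(\gamma))^R$, where $R\ge2C_I/\eta$. This is a ladder whose steps are switches. For distinct letters, (2) bounds the similarity of their images under $H_J$ by $2(\eta/8+\eta/8)+\eta/2=\eta$. □

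DEFINITION 5 (Dimmer gadget). Take an $\eta$-separated ladder on $d$ letters and a number $g$. Let $z$ be the concatenation of all words $H_j(\gamma)$, followed by one more letter. Put $w=gd$, $R=\lceil2w|z|/\eta\rceil$ and $T=JR$. The *dimmer for gap $g$* consists of the codes $\Psi_0,\dots,\Psi_T$ given by
$$\Psi_{jR+r}(\gamma)=z^w\,H_{j+1}(\gamma)^rH_j(\gamma)^{R-r}\,z^w\qquad(0\le j<J,\ 0\le r\le R).$$
We call the subscript the *setting*. The *core* of the dimmer is the code $\Phi(\gamma)=H_J(\gamma)^R$.

Let $b$ be the common length of the codes $\Psi_i$. The definition gives three properties.

- At setting $0$, all letters have the same image.
- At setting $T$, the core makes up at least a $1-\eta$ fraction of each image. The core is $2\eta$-separated, by Lemma 1(a).
- Lemma 3(a) applies any fixed setting to a program with gap $g$, and multiplies its size by at most $(1+\eta)b$. If the steps are $\beta$-switches, Lemma 3(b) lets $\beta$ choose between any two consecutive settings.

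### 3.4. Exact rounding

We now carry out the plan of Section 3.1. No hardness assumption is involved.

THEOREM 1. *Fix integers $h,p\ge2$ and a rational $\eta\in(0,1/4)$, and let $|\Gamma|=\lceil16/\eta^2\rceil$. There is an integer $\Lambda$ such that the following holds for all large primes $q$.*

*Let $h\le K\le\eta q$. Let $\ell_r$, for $r\in\mathbb F_q$, be linear forms on $\mathbb F_q^K$, at most $K$ of which vanish on any one nonzero vector. Take variables $u_1,\dots,u_K$ and $G_r$, for $r\in\mathbb F_q$, all with range $\{0,\dots,q-1\}$. Say that an assignment* carries *$\mu\in\{0,\dots,p-1\}$ if $G_r=\ell_r(u)$ for all $r$, and $u_1+\dots+u_h$ is within $q/(p\Lambda)$ of $\mu q/p+q\mathbb Z$.*

*Then there are a program $P$ over $\Gamma$ and words $Y_0,\dots,Y_{p-1}$ of one length $L$ such that:*

1. *$P$ outputs $Y_\mu$ under every assignment that carries $\mu$;*
2. *$\operatorname{sim}(Y_\mu,Y_{\mu'})\le24\eta$ whenever $\mu\ne\mu'$;*
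3. *$(1-4\eta)|P|\le L\le q^{O(K^2)}$.*

*A randomized algorithm constructs $P$ and the words in time $q^{O(K^2)}$, with failure probability $o(1)$ as $q\to\infty$. Implied constants may depend on $h,p,\eta$.*

*Proof.* **Step 1: Cells.** For $i=(r,\alpha,\alpha')\in\mathbb F_q^3$ and $v\in\mathbb Z^K$, define
$$\chi_i(v)=\bigl((\alpha\ell_r(v)+\alpha')\bmod q\bigr)\bmod\lceil1/\eta\rceil.$$
If $\ell_r(v)\ne\ell_r(v')$, the two residues modulo $q$ are independent and uniform as $(\alpha,\alpha')$ varies. Hence
$$\Pr_i[\chi_i(v)=\chi_i(v')]\le K/q+\eta+1/q\le3\eta\qquad\text{if }v\not\equiv v'\pmod q.\tag{3}$$

Put $M=2h+1$. By Lemma 5, the alphabet $\mathbb Z_{\lceil1/\eta\rceil}\times\mathbb Z_p$ has an $\eta$-separated ladder of $(h+1,M)$-switches. Let $\Psi^0$ be its dimmer for gap $1$, with top setting $T_0$ and length $b_0$.

We will apply Lemma 3 with this dimmer to single nonerasing instructions, using predicates $\beta$ of the second kind described after Definition 3. Let $C_0\ge1$ bound the number of instructions that result. All these objects depend only on $h,p,\eta$. Choose a multiple $\Lambda$ of $M$ with
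$$\Lambda\ge4M(T_0+1)C_0/\eta,$$
and assume $q\ge p\Lambda$.

Define the *stripe* $\operatorname{st}(v)\in\mathbb Z_p$ and the *phase* $\operatorname{ph}(v)\in\{0,\dots,\Lambda-1\}$ by
$$\sigma(v)=\sum_{j=1}^h\Bigl\lfloor\frac{p\Lambda v_j}{q}\Bigr\rfloor\equiv\Lambda\operatorname{st}(v)+\operatorname{ph}(v)\pmod{p\Lambda}.$$
Both depend only on $v$ modulo $q$. The setting at $v$ is
$$A_0(v)=\min\Bigl\{\Bigl\lfloor\frac{\operatorname{ph}(v)}M\Bigr\rfloor,\ \frac\Lambda M-1-\Bigl\lfloor\frac{\operatorname{ph}(v)}M\Bigr\rfloor,\ T_0\Bigr\}.$$
The *cell* at $v$ is the word
$$Y^0_\mu(v)=\prod_{i\in\mathbb F_q^3}i\otimes\Psi^0_{A_0(v)}\bigl(\chi_i(v),\ \operatorname{st}(v)-\mu\bigr),$$
where the product is taken in a fixed order. Its length is $L_0=q^3b_0$.

For each $c\in\mathbb Z^K$ we construct a program $P^0_c$ that outputs $Y^0_\mu(c+u)$ under every assignment carrying $\mu$. Under such an assignment, $p\Lambda(u_1+\dots+u_h)/q$ is within $1$ of $\Lambda\mu$ modulo $p\Lambda$. The total rounding loss in each value of $\sigma$ lies in $[0,h)$. Therefore
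$$\sigma(c+u)\equiv\sigma(c)+\Lambda\mu+e\pmod{p\Lambda}\qquad\text{for an integer }|e|\le h.\tag{4}$$

Since $M=2h+1$ divides $\Lambda$, the number $e$ is determined by the $h$ quantities
$$\lfloor p\Lambda(c_j+u_j)/q\rfloor\bmod M\qquad(1\le j\le h).$$
Each depends on one variable and takes at most $M$ values, however large $\Lambda$ is.

By (4), $\operatorname{ph}(c+u)\equiv\operatorname{ph}(c)+e\pmod\Lambda$. On any $M$ cyclically consecutive phases, the setting is constant or takes two consecutive values. In the second case, a predicate $\beta$ of our $h$ quantities selects the right value. The steps of the ladder are $\beta$-switches.

For each $i=(r,\alpha,\alpha')$, one nonerasing instruction reading $G_r$ outputs the letter $(\chi_i(c+u),\operatorname{st}(c))$. Apply the setting $A_0(c+u)$ to it, by Lemma 3(a) in the constant case and by Lemma 3(b) otherwise. Tag the result with $i$, and concatenate over $i$. This is $P^0_c$.

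If $A_0(c+u)=0$, the letter does not affect the output. Otherwise $M\le\operatorname{ph}(c+u)<\Lambda-M$, and (4) gives $\operatorname{st}(c)=\operatorname{st}(c+u)-\mu$. In both cases the output is $Y^0_\mu(c+u)$. The program has gap $g_0=C_0$.

Call $c$ *safe* if $M(T_0+1)\le\operatorname{ph}(c)<\Lambda-M(T_0+1)$. Then $A_0(c)=T_0$, the setting used by $P^0_c$ is constant, and $|P^0_c|\le(1+\eta)L_0$. For every $c$ we have $|P^0_c|\le C_0L_0$.

Let $c_1$ run through a *period*, meaning $q$ consecutive integers, with the other coordinates fixed. Each phase occurs at most $p\lceil q/(p\Lambda)\rceil\le2q/\Lambda$ times. The fraction of unsafe points is thus at most $4M(T_0+1)/\Lambda\le\eta/C_0$. So the average of $|P^0_c|$ over a period is at most $(1+2\eta)L_0$.

**Step 2: Removing the shifts.** Let $\Delta$ be the alphabet of the cells. Its size $D$ satisfies $q^3\le D=O(q^3)$. Put $\eta'=\eta/K$, so that $\eta'\ge1/q$.

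Lemma 2(a) gives an $\eta'$-separated code on $\Delta$ whose words are permutations of $\Delta$. Each can be reached from one fixed permutation by at most $D^2$ adjacent transpositions. Padding with trivial steps gives an $\eta'$-separated ladder with $J=D^2$. By (1), its steps are $\beta$-switches of cost $D+2$ for every predicate $\beta$ of one variable.

For $j=1,\dots,K$ we define words $Y^j_\mu(v)$ of length $L_j$ and programs $P^j_c$ with gap $g_j$, indexed by $v,c\in\mathbb Z^{K-j}$. Under every assignment carrying $\mu$, they will satisfy
$$P^j_c\ \text{ outputs }\ Y^j_\mu\bigl(c+(u_{j+1},\dots,u_K)\bigr).\tag{5}$$

Let $\Psi^j$ be the dimmer of the permutation ladder for gap $g_{j-1}$, built with parameter $\eta'$. Write $T_j$ for its top setting and $b_j$ for its length. Put $Q_j=\lceil10DT_j/\eta'\rceil$ and
$$A_j(t)=\max\bigl\{0,\ \min\{\lfloor t/q\rfloor,\ Q_j-\lfloor t/q\rfloor,\ T_j\}\bigr\},$$
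$$Y^j_\mu(v)=\prod_{t=-q}^{q(Q_j+2)-1}\Psi^j_{A_j(t)}\bigl(Y^{j-1}_\mu(t,v)\bigr).$$
Thus $L_j=q(Q_j+3)b_jL_{j-1}$. Let $Z$ be the common image of all letters under $\Psi^j_0$, and put $B=Z^{L_{j-1}}$. Every factor of the product with $t<q$ or $t\ge qQ_j$ equals $B$.

The program $P^j_c$ has three parts.

- It outputs $B^{q+u_j}$.
- For $t=0,\dots,qQ_j-1$, it applies the setting $A_j(t+u_j)$ to $P^{j-1}_{(t,c)}$. For fixed $t$, this setting is constant or takes two consecutive values according to a predicate of $u_j$. Use Lemma 3(a) or 3(b), respectively.
- It outputs $B^{2q-u_j}$.

By (5) for $j-1$, the middle part produces the factors numbered $u_j,\dots,qQ_j+u_j-1$. The outer parts produce exactly the remaining factors. This proves (5) for $j$.

To keep the gap small, write the first part as the product of $Z^{[n<u_jL_{j-1}]}Z$ over $0\le n<qL_{j-1}$. Do the same for the last part, with $q-u_j$ in place of $u_j$. Each then has gap $2b_j$ and $2qb_jL_{j-1}$ instructions. Since $D+2\le b_j$, we may take $g_j=3b_j$.

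Definition 5 gives $b_j,T_j\le q^{O(1)}g_{j-1}$. Hence $g_j,b_j,Q_j\le q^{O(j)}$, and $L_K\le q^{O(K^2)}$.

Next we count instructions. Suppose that the programs $P^{j-1}_{(t,c)}$ have average size at most $\rho L_{j-1}$ over each period of $t$, where $\rho\ge1$. If $T_j\le\lfloor t/q\rfloor<Q_j-T_j$, the setting is constant, and size is multiplied by at most $(1+\eta')b_j$. In the other $2T_j$ periods it is multiplied by at most $3Db_j$. So for every $c$,
$$|P^j_c|\le\rho\,qb_jL_{j-1}\bigl((1+\eta')Q_j+6DT_j+4\bigr)\le(1+2\eta')\rho L_j.$$
At $j=K$ no index remains. We obtain one program $P^K$, which outputs $Y^K_\mu$ under every assignment carrying $\mu$, and
$$|P^K|\le(1+2\eta)(1+2\eta')^KL_K\le\mathrm e^{4\eta}L_K.\tag{6}$$

**Step 3: Distance.** Let $\Omega$ be the set of $v\in\mathbb Z^K$ with $A_0(v)=T_0$ and $A_j(v_j)=T_j$ for all $j\ge1$. It does not depend on $\mu$. List it in the order of the nested products, and put
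$$W_\mu=\prod_{v\in\Omega}\ \prod_{i\in\mathbb F_q^3}\bigl(i,\ \chi_i(v),\ \operatorname{st}(v)-\mu\bigr).$$

Let $\mu\ne\mu'$, and compare the block for $v$ in $W_\mu$ with the block for $v'$ in $W_{\mu'}$. If $v\equiv v'\pmod q$, their third components differ, so they share no letter. Otherwise their similarity is at most $3\eta$, by (3). Lemma 1(a) gives $\operatorname{sim}(W_\mu,W_{\mu'})\le6\eta$.

For $j\ge1$, let $\Phi^j$ be the core of $\Psi^j$, which is $2\eta'$-separated. Let $\Phi^0$ send $(i,\gamma)$ to the image of $\gamma$ under the core of $\Psi^0$, tagged with $i$. This code is $2\eta$-separated. By Lemma 1(b), the words
$$Y'_\mu=\Phi^K(\cdots\Phi^1(\Phi^0(W_\mu))\cdots)$$
have pairwise similarity at most $6\eta+4\eta+4K\eta'=14\eta$.

The word $Y'_\mu$ is a subsequence of $Y^K_\mu$. In coordinate $j$, the condition $A_j(v_j)=T_j$ retains $Q_j-2T_j+1$ whole periods out of $Q_j+3$, which is a fraction of at least $1-\eta'$. Among the points that satisfy all these conditions, at least a $1-\eta$ fraction are safe. Passing to the cores retains a further fraction of at least $(1-\eta)(1-\eta')^K$. Thus
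$$|Y'_\mu|\ge(1-\eta)^2(1-\eta')^{2K}L_K\ge(1-4\eta)L_K.$$
Restoring the omitted letters in two such words adds at most $8\eta L_K$ matches. Hence $\operatorname{sim}(Y^K_\mu,Y^K_{\mu'})\le22\eta$.

Finally, Lemma 2(b) gives an $\eta$-separated code from $\Delta$ to $\Gamma^D$. Apply it to the words $Y^K_\mu$ and to each instruction of $P^K$, obtaining $Y_\mu$ and $P$. Lengths and program size are both multiplied by $D$, so (6) gives the third assertion. Lemma 1(b) gives the second. The two codes from Lemma 2 are the only random choices. Everything else is either a fixed finite object or is written out explicitly in time $q^{O(K^2)}$. □

### 3.5. Prediction problem

It remains to supply the variables of $P$ from an input alphabet much smaller than $N^k$. Fix $h,p,\eta$, take the parameters of Assumption 1, and put
$$\nu=\lceil\log_2N\rceil+1,\qquad n=\lceil k/(h\nu)\rceil,\qquad K=h\nu^2.$$
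For large $N$ we have $K\le\eta q$.

Identify $\mathbb F_q^K$ with the polynomials $G$ of degree less than $K$, using the following coordinates. Divide the points $1,\dots,h\nu$ into $h$ groups of size $\nu$. For $j\le h$, let $u_j$ be the sum of $G$ over group $j$. The other coordinates are the values of $G$ at $1,\dots,K$, with one point of each group omitted. These $K$ numbers determine $G$.

Let $\ell_r$ be evaluation at $r$. A nonzero polynomial has fewer than $K$ roots, so Theorem 1 applies. Fix the resulting program $P$ and words $Y_\mu$, and put $m=|P|$.

Index the coordinates of $s$ by distinct points of $\{0,1\}^{\nu-1}$, and give the unused points the value zero. Let $\hat s$ be the multilinear polynomial with these values. A *feature* is a formal expression of one of the two forms
$$\sum_{i=1}^{n}\alpha_i\hat s(x_i)\quad(x_i\in\mathbb F_q^{\nu-1}),\qquad\qquad\sum_{i=1}^{\nu n}\alpha_is_{j_i}\quad(1\le j_i\le N),$$
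with coefficients $\alpha_i\in\mathbb F_q$. There are at most $2(Nq)^{\nu n}$ features.

DEFINITION 6 (Reduction from sparse LWE). The alphabet $\Sigma$ consists of the triples $(i,\phi,t)$, where $1\le i\le m$, $\phi$ is a feature, and $t\in\mathbb F_q$. For a secret $s$, let $f_s(i,\phi,t)$ be the value of instruction $i$ of $P$ when its variable equals $\phi(s)+t$.

Given a sample $(a,\tau)$ and a message $\mu$, pad with zero coefficients to write, identically in $s$,
$$a\cdot s=\sum_{r=1}^{h\nu}\sum_{i=1}^n\alpha_{ri}\hat s(x_{ri}),$$
where each $x_{ri}$ indexes a coordinate of $s$. Interpolate polynomials $\alpha_i(X)$ and curves $x_i(X)$ of degree less than $h\nu$ with $\alpha_i(r)=\alpha_{ri}$ and $x_i(r)=x_{ri}$. Set
$$G(X)=\sum_{i=1}^n\alpha_i(X)\,\hat s(x_i(X))+\frac{\lfloor\mu q/p\rfloor-\tau}{h\nu},\tag{7}$$
with division in $\mathbb F_q$. Its degree is at most $\nu(h\nu-1)<K$.

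Each value $G_r=G(r)$ is a feature of the first form plus a known constant. Each of $u_1,\dots,u_h$ is a feature of the second form plus a known constant. Let $x(a,\tau,\mu)\in\Sigma^m$ be the word whose $i$th letter is $(i,\phi,t)$, where $\phi+t$ is this expression for the variable read by instruction $i$. For a constant instruction use any fixed $\phi$ and $t$.

The word $x(a,\tau,\mu)$ can be computed without knowing $s$. It depends on $\tau$ and $\mu$ only through $\lfloor\mu q/p\rfloor-\tau$ modulo $q$.

Since $K=O(\log^2N)$ and $k\ge\log^5N$, we have $m\le2^{O(\log^5N)}=N^{o(k)}$. Also $\nu n\le k/h+\nu$. For each fixed $h$, it follows that
$$|\Sigma|+m\le(Nq)^{k/h}N^{o(k)}.\tag{8}$$

THEOREM 2. *Under Assumption 1, for every $\delta\in(0,1)$ there is an alphabet $\Gamma$ of size $O(\delta^{-4})$ such that no efficient learner solves FMP($\Gamma,\delta$).*

*Proof.* Put $p=\lceil8/\delta\rceil$ and $\eta=1/(6p^2)$, and take $\Gamma$ from Theorem 1. This alphabet does not depend on $h$. Suppose that an efficient learner exists.

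We build a distinguisher. It constructs $P$ and the words $Y_\mu$, and runs the learner within its polynomial time bound. To answer a request for a training pair, it draws a fresh sample $(a,\tau)$ and a uniform message $\mu$, and returns
$$\langle x(a,\tau,\mu),\,Y_\mu\rangle.$$
It forms the test input in the same way from a message $\mu_0$. On receiving a prediction $y'$, it accepts with probability $\operatorname{acc}(y',Y_{\mu_0})$. If no prediction arrives in time, it rejects.

Apart from the construction, which takes time $N^{o(k)}$, the running time is polynomial in $|\Sigma|+m+N$. The degree of this polynomial does not depend on $h$. By (8) and $q\le N^{O(1)}$, a sufficiently large constant $h$ makes the total less than $N^{\kappa k}$ for large $N$. From now on, condition on the success of the construction.

*LWE samples.* Fix the secret $s$. Summing (7) over $r=1,\dots,h\nu$ gives
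$$u_1+\dots+u_h\equiv a\cdot s+\lfloor\mu q/p\rfloor-\tau\equiv\lfloor\mu q/p\rfloor-e\pmod q.$$
As $\Lambda$ is a constant and $\max|e|=o(q)$, the assignment carries $\mu$ once $N$ is large. Theorem 1 then gives
$$f_s^*(x(a,\tau,\mu))=Y_\mu,\qquad|Y_\mu|\ge(1-4\eta)m\ge(1-\delta)m.$$
The inputs are independent and identically distributed. The learner therefore faces a valid instance of FMP($\Gamma,\delta$), and the distinguisher accepts with probability at least $\delta$.

*Null samples.* Now $\lfloor\mu_0q/p\rfloor-\tau$ is uniform and independent of $\mu_0$. Hence $y'$ is independent of $\mu_0$.

Fix $y'$. If $|y'|\ge2L$, its accuracy is zero. Otherwise choose, for each $\mu$, a set $E_\mu$ of positions in $y'$ that spells a longest common subsequence with $Y_\mu$. For $\mu\ne\mu'$, the set $E_\mu\cap E_{\mu'}$ spells a common subsequence of $Y_\mu$ and $Y_{\mu'}$. Thus
$$\sum_\mu|E_\mu|\le|y'|+\sum_{\mu<\mu'}|E_\mu\cap E_{\mu'}|\le2L+12p^2\eta L=4L.$$
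Since $L_{\mathrm{Lev}}(y',Y_\mu)\ge L-|E_\mu|$, the average accuracy over $\mu$ is at most $4/p\le\delta/2$.

The distinguishing advantage is at least $\delta/2-o(1)$, which contradicts Assumption 1. □

### 3.6. Consequences

The proof applies even if the learner is told the $p=O(1/\delta)$ possible outputs in advance. An exact prediction has accuracy one, so Theorem 2 also excludes predicting the whole output with probability $\delta$. The output alphabet must grow as $\delta$ shrinks, because a random letter repeated $\lceil(1-\delta)m\rceil$ times has expected accuracy at least $(1-\delta)/|\Gamma|$.

The large input alphabet can be traded for a window.

COROLLARY 1. *Under Assumption 1, the conclusion of Theorem 2 holds for local transductions over a three-letter input alphabet that output at most one symbol per position. This remains true if the learner may take time polynomial in the input length and the number of possible windows.*

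*Proof.* Write each letter of $\Sigma$ as a marker followed by $t=\lceil\log_2|\Sigma|\rceil$ bits. A centred window of length $2t+1$ identifies the letter to which the current position belongs, and there are $|\Sigma|^{O(1)}$ windows. Let the transduction output the image of that letter under $f_s$ at each position. Every symbol of $Y_\mu$ is then repeated $t+1$ times. The fraction of silent positions is unchanged, and by Lemma 1(b) with $\eta=0$ the similarities do not increase. The proof of Theorem 2 now applies. □

Very fine morphisms are easy to learn from exact data. An arbitrarily small rate of deletions changes this.

COROLLARY 2. *Under Assumption 1, for every $\delta\in(0,1)$ there is an output alphabet with the following property. No efficient learner reaches expected accuracy $\delta$ on all sources for which some very fine morphism has accuracy at least $1-\delta$ on every pair.*

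*Proof.* Take an instance of FMP($\Gamma,\delta/2$), and change each value $\varepsilon$ of $f$ to a fixed letter. The resulting very fine morphism makes at most $\delta m/2$ errors on an output of length at least $m/2$. A learner of the stated kind would therefore solve FMP($\Gamma,\delta/2$), contrary to Theorem 2. □

## 4. Conclusions and directions for further research

Under Assumption 1, the difficulty found by Jansche (2004) persists when the learner may use arbitrary hypotheses, when any fixed positive symbol accuracy counts as success, and when silent letters are rare. It requires no noise in the data.

### 4.1. Weaker assumptions

From the exponential hardness of ordinary LWE, Bangachev et al. (2024) derive a lower bound of $N^{\Omega(k/(\log k\,(\log k+\log\log N)))}$ for sparse LWE. This falls short of Assumption 1 by a small but unbounded factor in the exponent. Our reduction keeps $h$ constant and cannot absorb that factor. We leave open whether Theorem 2 follows from ordinary LWE. Shorter ladders in Lemma 5 would be a natural first step.

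### 4.2. Heuristics

A common method first guesses an alignment and then trains a classifier. Theorem 2 applies to every efficient choice of aligner and classifier, so a guarantee for such a method must use some property of the data beyond locality and a low deletion rate. Our hard inputs are long, and their outputs are highly repetitive, unlike the entries of a real dictionary. It would be useful to know whether a bound on repetition in the outputs is enough to permit efficient learning with small edit loss under every input distribution.
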